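# Sharp exponents for the number of load assemblies in energy minimisation over nonlinear approximation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magueresse and Badia analysed gradient methods that minimise the energy of a linear self-adjoint elliptic problem over a nonlinear approximation space. They obtained a $\tau$-quasi-stationary point in $O(\tau^{-2})$ iterations and, under directional convexity, a nonlinear Céa lemma with remainder $O(n^{-1/2})$ in the energy norm. We determine how far these exponents can be improved when the space and the operator are known, the load is unknown, and only assemblies of the load vector and its parameter derivatives are counted. We seek bounds independent of the number of parameters, assuming that the reduced energies of all unit loads have uniformly Lipschitz gradients. Quasi-stationarity then takes $\Theta(\tau^{-4/3})$ assemblies in the worst case. If, in a known ball, the reduced energy is also convex along segments to one global minimiser, the optimal remainder is $n^{-5/2}$ up to logarithms. The lower bounds hold for randomised methods using any local information on the load vector. The second holds for convex energies and for every quasi-optimality constant. The upper bounds are attained by minimising Galerkin surrogates, at a computational cost that is not counted.

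## 1. Introduction

Free-knot splines and neural networks provide trial spaces whose basis functions move with a set of parameters [2, 3]. The Ritz problem over such a space is non-convex, so an error estimate must account for the optimiser as well as for the space. Magueresse and Badia [1] give two such estimates. Their alternating scheme finds a $\tau$-quasi-stationary point in $O(\tau^{-2})$ iterations. Under directional convexity, with exact linear solves and projected gradient steps, their Corollary 1 gives
$$\|u^{(n)}-u^\star\|_a^2\le \eta^2+\frac{LD^2}{n}. \tag{1}$$
Here $u^{(n)}$ is the $n$-th approximation, $\eta$ is the best approximation error, $L$ is the Lipschitz constant of the gradient of the reduced energy, and $D$ bounds the initial distance to a best parameter. They suggest that natural gradient or quasi-Newton methods may do better.

Black-box optimisation offers apparent limits on any improvement. In high dimension, $\tau^{-2}$ queries are necessary for stationarity [4], and $n^{-2}$ is the best rate for smooth convex objectives [5]. The latter rate is attained, up to logarithms, for star-convex objectives [6], also under constraints [7]. Acceleration with non-isolated minimisers is studied in [8], and lower bounds for Gauss–Newton methods are given in [9].

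In these works the objective or the residual map is unknown. In a Ritz method, the user chooses the basis functions and knows the operator. What remains unknown is the load, which ranges over a ball in a Hilbert space. Counting the linear functionals of the load that a method evaluates is the classical cost model for linear elliptic problems [10]. In this model the black-box lower bounds do not apply, and we show that both can be beaten.

Two earlier results are close to our upper bounds. Wu, Kim, Garnett and Gardner [11] minimise functions in a reproducing kernel Hilbert ball from function values, and recover the rate of gradient descent per estimated gradient. Jiang and Mokhtari [12] combine a learned Hessian with the acceleration of [13]. They obtain the rate $\sqrt{d\log n}\,n^{-5/2}$ for convex functions on $\mathbb R^d$ with Lipschitz gradient and Hessian. Our exponent $5/2$ has the same origin as theirs, a bound on a sum of squared model errors.

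### Contributions

We assume that the reduced energies of all unit loads have $L$-Lipschitz gradients, and we count load assemblies. Each iteration of the method in [1] uses one. All bounds are worst-case over the number of parameters.

- **Quasi-stationarity** takes $\Theta((L/\tau^2)^{2/3})$ assemblies as $\tau\to0$ (Theorems 1 and 2).
- **The nonlinear Céa lemma cannot be improved beyond $n^{-5/2}$, up to logarithms.** For every $C\ge1$ and all large $n$, there is a space on which every method can be forced to an error of at least $C\eta+c\,LD^2(n\log n)^{-5/2}$, with $c=c(C)>0$. The reduced energies in this example are convex (Theorem 3).
- **This exponent is attained.** Suppose that, in the ball of radius $D$ about the initial point, the reduced energy is convex along segments to one global minimiser in that ball. Then $n$ assemblies give the error $\eta+O(LD^2n^{-5/2}\log^5n)$ for large $n$ (Theorem 4 and Corollary 1).

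The lower bounds adapt the gated chains of [4] and the flat zones of [14]. The additional difficulty is that one known basis function must serve for all loads and, in Theorem 3, approximate each of them well. The upper bounds solve auxiliary problems exactly, so they are not statements about running time. They do not cover directional convexity with respect to an arbitrary set of minimisers.

## 2. Abstract setting

### 2.1. Continuous problem and approximation space

Let $a$ be a symmetric, continuous and coercive bilinear form on a real Hilbert space $U$, with energy norm $\|\cdot\|_a$. Given a load $\ell$, let $u^\star$ satisfy $a(u^\star,v)=\ell(v)$ for all $v\in U$. We normalise the load so that $\|u^\star\|_a\le1$.

Let $\mathbb X\subset\mathbb R^{n_{\rm NL}}$ be compact and convex, and let $|\cdot|$ denote the Euclidean norm. The basis functions $\phi_1,\dots,\phi_{n_{\rm L}}$ are $C^1$ maps from a neighbourhood of $\mathbb X$ into $U$, linearly independent at each point. Let $P_\xi$ be the $a$-orthogonal projection onto their span at $\xi$. The discrete energy is
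$$\mathcal K(w,\xi)=\tfrac12\Big\|\sum_i w_i\phi_i(\xi)\Big\|_a^2-\sum_i w_i\,\ell(\phi_i(\xi)).$$
For $u\in U$, set
$$f_u(\xi)=-\tfrac12\|P_\xi u\|_a^2 .$$
Then $f=f_{u^\star}=\min_w\mathcal K(w,\cdot)$ is the reduced energy of [1]. Write $f^\star=\min_{\mathbb X}f$, $\mathcal E(\xi)=\|u^\star-P_\xi u^\star\|_a$ and $\eta=\min_{\mathbb X}\mathcal E$, so that
$$f(\xi)-f^\star=\tfrac12\big(\mathcal E(\xi)^2-\eta^2\big). \tag{2}$$

Let $N_{\mathbb X}(\xi)$ be the normal cone. As in [1], a pair $(w,\xi)$ is *$\tau$-quasi-stationary* if
$$|\nabla_w\mathcal K(w,\xi)|\le\tau,\qquad \operatorname{dist}\big(-\nabla_\xi\mathcal K(w,\xi),N_{\mathbb X}(\xi)\big)\le\tau .$$
For the best linear parameters $w$, this reduces to $\operatorname{res}(\xi)\le\tau$, where $\operatorname{res}(\xi)=\operatorname{dist}(-\nabla f(\xi),N_{\mathbb X}(\xi))$.

### 2.2. Assumptions

**Assumption 1.** For every $u\in U$ with $\|u\|_a\le1$, the gradient of $f_u$ is $L$-Lipschitz on $\mathbb X$, where $L>0$.

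By [1, Lemma 7], this follows from Assumptions 1–3 and 4b of that paper with Hölder exponent one.

**Assumption 2.** A point $\xi_0\in\mathbb X$ and a radius $D>0$ are known. The set $\mathbb Y=\mathbb X\cap\overline B(\xi_0,D)$ contains a global minimiser $p$ of $f$ such that $f$ is convex on $[\xi,p]$ for every $\xi\in\mathbb Y$.

Let $p$ be a global minimiser within distance $D$ of $\xi_0$. Assumption 2 holds if $f$ is convex. It also follows from directional convexity [1, Assumption 5], with the Euclidean mirror map and $\rho\ge2D^2$, if no other global minimiser lies within distance $4D$ of $p$. Indeed, $p$ is then the nearest minimiser to every point of $\mathbb Y$.

### 2.3. Cost model

A method knows $a$, $\mathbb X$ and the basis functions, and may compute freely with them. An *assembly* at $\xi\in\mathbb X$ returns all the numbers
$$\ell(\phi_i(\xi)),\qquad \ell(\partial_j\phi_i(\xi)).$$
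The lower bounds allow a stronger *local query*, which returns the germ at $\xi$ of the load vector $\zeta\mapsto(\ell(\phi_i(\zeta)))_i$. Query points may be chosen adaptively and at random. The model therefore includes Newton, quasi-Newton and natural gradient methods with feasible iterates.

## 3. Algorithms

### 3.1. Galerkin surrogates

After $k$ assemblies, let $U_k$ be the span of all the functions $\phi_i(\xi)$ and $\partial_j\phi_i(\xi)$ at the assembled points. The load is known on $U_k$, so the Galerkin solution $u_k\in U_k$ is computable. We call $f_k=f_{u_k}$ the *surrogate energy*.

**Lemma 1.** *Under Assumption 1, let $k\le l$, let $\xi$ be one of the first $k$ assembled points, and let $\zeta\in\mathbb X$. Then:*

1. *$f_k(\xi)=f(\xi)$ and $\nabla f_k(\xi)=\nabla f(\xi)$;*
2. *$|f_l(\zeta)-f_k(\zeta)|\le L\|u_l-u_k\|_a|\zeta-\xi|^2$ and $|\nabla f_l(\zeta)-\nabla f_k(\zeta)|\le2L\|u_l-u_k\|_a|\zeta-\xi|$;*
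3. *$\|u_l-u_k\|_a^2=\sum_{j=k}^{l-1}\|u_{j+1}-u_j\|_a^2\le\mathcal E(\xi)^2\le1$.*

*Proof.* See Appendix A.1.

Over $n$ assemblies, most updates of the surrogate thus have curvature $O(L/\sqrt n)$. Both algorithms exploit this.

### 3.2. Search for a quasi-stationary point

**Algorithm 1.** Given $\xi_0\in\mathbb X$ and $n\ge1$, set $\theta=\sqrt{2/n}$.

1. Assemble at $x=\xi_0$.
2. For $k=1,\dots,n$, let $\zeta$ minimise $f_k+2L\theta|\cdot-x|^2$ over $\mathbb X$, and assemble at $\zeta$. If $\|u_{k+1}-u_k\|_a\le\theta$, accept $\zeta$ and set $x\leftarrow\zeta$.
3. Return the accepted point at which $\operatorname{res}$ is smallest.

### 3.3. Search for a best approximation

The surrogates need not be convex, which prevents a direct use of [12, 13]. Instead we keep an estimate $z$ of $p$ and try to take a long step towards a small ball about $z$. If this fails, a bisection looks for a gradient that separates the ball from $p$. The bisection is related to the line search of [6], and the subsequent projection is that of level methods [15].

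Given $E,\epsilon>0$, define
$$M=\big\lceil(64LED^2/\epsilon)^{2/5}\big\rceil,\qquad \beta=\frac D{\sqrt M},\qquad t_j=\frac{2^{2-j}}M,\qquad m_j=\frac{(4-2^{-j})\,\epsilon}8 .$$
Let $J$ be the least nonnegative integer such that $t_J\le\min\{1/2,\ \epsilon/(16LD^2)\}$.

**Procedure $\mathrm{Stage}(E,\epsilon)$.** Set $z=\xi_0$ and perform $3M$ *rounds* of the following steps.

1. Let $y$ be an assembled point of lowest energy. Set $Z=\mathbb Y\cap\overline B(z,\beta)$, and write $Z_t(y)=e^{-t}y+(1-e^{-t})Z$.
2. For $j=0,\dots,J$:
   - assemble at $e^{-t_j}y+(1-e^{-t_j})z$;
   - let $y'$ minimise the updated surrogate over $Z_{t_j}(y)$, and assemble at $y'$;
   - if $f(y')\le f(y)-m_{j-1}t_j$, set $y\leftarrow y'$.
3. If the set $\mathbb H=\{\zeta\in\mathbb Y:\nabla f(y)\cdot(\zeta-y)\le-\epsilon\}$ is nonempty, replace $z$ by its projection onto $\mathbb H$.

**Algorithm 2.** Let $\delta\in(0,1)$ be given.

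1. Assemble at $\xi_0$.
2. For $E=1,\frac12,\frac14,\dots$, as long as $E>\delta$, run $\mathrm{Stage}(E,\epsilon)$ for $\epsilon=E^2/4,E^2/8,\dots$, up to and including the first $\epsilon\le E\delta/4$.
3. Return an assembled point of lowest energy.

All points assembled by Algorithm 2 lie in $\mathbb Y$.

## 4. Complexity analysis

### 4.1. A family of hard approximation spaces

Assume that $\dim U=\infty$. We hide a path of a binary tree in the load, and build one basis function that reveals the path only gradually.

Let $T$ be the set of binary words of lengths $1,\dots,N$, and let $\alpha^-$ denote the word $\alpha$ without its last letter. For $\sigma\in\{0,1\}^N$, let $\sigma^i$ be its prefix of length $i$. Choose unit vectors $(v_\alpha)_{\alpha\in T}$ in dimension $n_{\rm NL}=6N^7$ with
$$|v_\alpha\cdot v_{\alpha'}|\le N^{-3}\qquad(\alpha\ne\alpha').$$
By Hoeffding's inequality, independent normalised sign vectors fail this condition with probability at most $2^{2N+2}e^{-3N}<1$, so such vectors exist.

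Let $\mathbb P$ be a compact convex subset of
$$\mathbb S=\Big\{\pi\in[0,1]^T:\ \sum_{|\alpha|=i}\pi_\alpha=1\ \text{ for } i=1,\dots,N\Big\},$$
and set $\mathbb X=\{\sum_\alpha\pi_\alpha v_\alpha:\pi\in\mathbb P\}$. Fix one representation $\pi$ for each $\xi\in\mathbb X$. Define $x_\alpha(\xi)=v_\alpha\cdot\xi$, with $x_\emptyset=\pi_\emptyset=1$ for the empty word. For any representation,
$$|x_\alpha(\xi)-\pi_\alpha|\le N^{-2}. \tag{3}$$

Given $K\ge2$, call $\alpha$ *active* at $\xi$ if $\pi_\alpha>1/K$. At most $K$ words of each length are active. Given $\kappa_1,\dots,\kappa_N\in C^1(\mathbb R^2)$, define
$$\Phi_\alpha(\xi)=\kappa_{|\alpha|}\big(x_{\alpha^-}(\xi),x_\alpha(\xi)\big),\qquad\alpha\in T.$$
We require three properties.

- **(H1)** If $\alpha^-$ is not active at $\xi\in\mathbb X$, then $\Phi_\alpha$ vanishes near $\xi$.
- **(H2)** On $[-\frac1{10},\frac{11}{10}]^2$, each $\nabla\kappa_i$ is bounded by $A_1$ and is $A_2$-Lipschitz.
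- **(H3)** $|\Phi|\le r_0\sqrt N$ on $\mathbb X$.

Fix $r>r_0$, $\lambda\in(0,1)$ and an $a$-orthonormal family $b',b'',(b_\alpha)_{\alpha\in T}$. With $G=\Phi/(r\sqrt N)$, the single basis function and the exact solutions are
$$\phi=\sqrt{1-\lambda^2}\,b'+\lambda\Big(\sqrt{1-|G|^2}\,b''+\sum_{\alpha\in T}G_\alpha b_\alpha\Big),\qquad u_\sigma=\sqrt{1-\lambda^2}\,b'+\frac\lambda{\sqrt N}\sum_{i=1}^Nb_{\sigma^i}.$$
Both have unit norm. Writing $y_i=x_{\sigma^i}(\xi)$, the load vector of $u_\sigma$ is the scalar
$$h_\sigma(\xi)=1-\lambda^2+\frac{\lambda^2}{rN}H(y),\qquad H(y)=\sum_{i=1}^N\kappa_i(y_{i-1},y_i). \tag{4}$$
Thus $\mathcal K=\frac12w^2-wh_\sigma$ and $f=-\frac12h_\sigma^2$.

**Lemma 2.** *Suppose that (H1)–(H3) hold, that $K=O(N)$, and that $N$ is large.*

1. *The diameter of $\mathbb X$ is at most $3\sqrt N$. For a constant $C_0=C_0(r_0,r)$, the derivative $\phi'$ has operator norm at most $C_0\lambda A_1N^{-1/2}$ on $\mathbb X$. Assumption 1 holds with the constant*
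$$L_0=C_0\lambda\big(A_2N^{-1/2}+A_1^2N^{-1}\big),$$
*and $\phi'$ is $L_0$-Lipschitz in the Hilbert–Schmidt norm.*
2. *Consider a task in which each possible output is acceptable for at most $B$ of the solutions $u_\sigma$. If*
$$B\binom{N+n}{n}(2K)^n\le2^{N-1},$$
*then every randomised method making $n$ local queries fails with probability at least $1/2$ for some $\sigma$.*

*Proof.* See Appendix A.2.

Replacing $\mathbb X$ by $s\mathbb X$ and $\phi$ by $\phi(\cdot/s)$ divides gradients by $s$ and $L_0$ by $s^2$. It does not affect part 2.

### 4.2. Local convergence

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\dim U=\infty$, $L>0$ and $n\ge n_0(L)$. There are an approximation space satisfying Assumption 1, with $n_{\rm L}=1$ and $n_{\rm NL}=O(n^7)$, and a finite family of unit loads, such that the following holds. For every randomised method making $n$ local queries, there is a load in the family for which, with probability at least $1/2$, the output is not $\tau$-quasi-stationary, where*
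$$\tau=c\sqrt L\,n^{-3/4}.$$

*Proof.* See Appendix A.3.

**Theorem 2 (Upper bound).** *Under Assumption 1, Algorithm 1 makes $n+1$ assemblies and returns a point $\xi$ with*
$$\operatorname{res}(\xi)\le8\sqrt L\,n^{-3/4}.$$

*Proof.* See Appendix A.4.

*Remark.* As in [1], the upper bound does not involve the diameter of $\mathbb X$. In the example of Theorem 1 the diameter grows like $n^{1/4}$.

### 4.3. Global convergence

**Theorem 3 (Lower bound).** *For every $C\ge1$ there is $c>0$ with the following property. Let $\dim U=\infty$, $L,D>0$ and $n\ge n_0(C,LD^2)$, and set*
$$\delta_n=LD^2(n\log n)^{-5/2}.$$
*There are an approximation space with $n_{\rm L}=1$ and $n_{\rm NL}=O((n\log n)^7)$, and a finite family of unit loads, such that:*

1. *Assumption 1 holds and $\mathbb X$ has diameter at most $D$;*
2. *for every load in the family, $f$ is convex on $\mathbb X$ and $c\,\delta_n\le\eta\le\delta_n/c$;*
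3. *for every randomised method that makes $n$ local queries and returns some $v\in U$, there is a load in the family for which, with probability at least $1/2$,*
$$\|v-u^\star\|_a\ge C\eta+c\,\delta_n .$$

*Proof.* See Appendix A.5.

*Remark.* This example satisfies Assumption 2 for every $\xi_0$. It also satisfies all the assumptions of [1], for the Euclidean mirror map and with constants independent of $n$. The output is not even required to belong to the approximation space.

The matching upper bound rests on the following property of one stage.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that, when $\mathrm{Stage}(E,\epsilon)$ starts, all assembled points lie in $\mathbb Y$ and the best one satisfies $\mathcal E\le E$ and $f-f^\star\le2\epsilon$. Then, when it ends, the best one satisfies $f-f^\star\le\epsilon$.*

*Proof.* See Appendix A.6.

**Theorem 4 (Upper bound).** *Under Assumptions 1 and 2, Algorithm 2 returns a point $\xi$ with $\mathcal E(\xi)\le\eta+\delta$. The number of assemblies is at most an absolute constant times*
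$$\Lambda^2\Big(\frac{LD^2}\delta\Big)^{2/5}+\Lambda^3,\qquad \Lambda=\log\frac{2(1+LD^2)}\delta .$$

*Proof.* See Appendix A.7.

**Corollary 1 (Nonlinear Céa lemma).** *There is an absolute constant $C_1$ such that, under Assumptions 1 and 2 and for $n\ge n_0(LD^2)$, a deterministic method making at most $n$ assemblies returns $\xi$ with*
$$\|u^\star-P_\xi u^\star\|_a\le\eta+C_1LD^2\,\frac{\log^5n}{n^{5/2}} .$$

*Proof.* Apply Theorem 4 with $\delta$ equal to the last term. For large $n$ we have $\delta<1$ and $\Lambda\le3\log n$, so the count is at most $n$ if $C_1$ is large enough. ∎

In terms of quasi-optimality, (1) guarantees an error of at most $2\eta$ after order $LD^2/\eta^2$ assemblies. Theorem 4 with $\delta=\eta$ needs order $(LD^2/\eta)^{2/5}$, up to logarithms. By Theorem 3, the exponent $2/5$ cannot be lowered, whatever constant replaces $2$.

## 5. Conclusion

When cost is measured in load assemblies, the complexity of quasi-stationarity in the framework of [1] is $\tau^{-4/3}$. Under Assumption 2, the optimal remainder in the nonlinear Céa lemma is $n^{-5/2}$ up to logarithms. The gain over black-box rates comes from the orthogonality of successive Galerkin corrections. No use of curvature can improve these exponents uniformly in the number of parameters.

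Several questions remain open. We do not know whether Theorem 4 extends to arbitrary sets of minimisers, although the lower bound applies to that class. We have not bounded the cost of minimising the surrogates, nor closed the logarithmic gap. Finally, the hard spaces are built for the purpose, and particular spaces such as free-knot splines may admit faster methods.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We have $f_u(\xi)=-\frac12\mathbf l^{\ast}\mathbf A(\xi)^{-1}\mathbf l$, where $\mathbf A(\xi)$ is the stiffness matrix and $\mathbf l_i=a(u,\phi_i(\xi))$. Hence $f_u(\xi)$ and $\nabla f_u(\xi)$ depend on $u$ only through $a(u,\phi_i(\xi))$ and $a(u,\partial_j\phi_i(\xi))$. These numbers agree for $u_k$ and $u^\star$, which proves part 1.

The map $u\mapsto f_u$ is quadratic, with polar form $Q(u,v)=\frac14(f_{u+v}-f_{u-v})$. By Assumption 1 and the parallelogram law, $\nabla Q(u,v)$ is $L$-Lipschitz for unit vectors $u,v$. By homogeneity it is $L\|u\|_a\|v\|_a$-Lipschitz in general.

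Since $\|u_k\|_a,\|u_l\|_a\le1$, the function $f_l-f_k=Q(u_l-u_k,u_l+u_k)$ has a $2L\|u_l-u_k\|_a$-Lipschitz gradient. By part 1 it vanishes to first order at $\xi$. This gives part 2.

The spaces $U_j$ are nested, so the corrections $u_{j+1}-u_j$ are orthogonal and $\|u_l-u_k\|_a\le\|u^\star-u_k\|_a$. The last quantity is at most $\mathcal E(\xi)$, because $U_k$ contains the range of $P_\xi$. This proves part 3. ∎

### A.2. Proof of Lemma 2

*Part 1.* For $\xi\in\mathbb X$ we have $|\xi|^2\le\sum\pi_\alpha^2+N^{-3}(\sum\pi_\alpha)^2\le2N$, which bounds the diameter.

Let $\xi,\xi'\in\mathbb X$. Let $S\subset T$ consist of the words that are active, or have an active parent, at $\xi$ or at $\xi'$. Then $|S|\le6KN=O(N^2)$. Gershgorin's theorem, applied to the Gram matrix of $(v_\alpha)_{\alpha\in S}$, gives for large $N$
$$\sum_{\alpha\in S}(v_\alpha\cdot g)^2\le2|g|^2\qquad\text{for all }g\in\mathbb R^{n_{\rm NL}}.$$
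By (H1), only the $\Phi_\alpha$ with an active parent contribute to the derivatives at $\xi$ and $\xi'$. Each coordinate $x_\alpha$ occurs in at most three components of $\Phi$. Therefore (3) and (H2) give
$$|\Phi'(\xi)g|^2\le6A_1^2|g|^2,\qquad \sum_\alpha|\nabla\Phi_\alpha(\xi)-\nabla\Phi_\alpha(\xi')|^2\le12A_2^2|\xi-\xi'|^2 .$$

By (H3), $G$ takes values in the ball of radius $r_0/r<1$. On that ball, the first two derivatives of $G\mapsto\sqrt{1-|G|^2}$ are bounded independently of the dimension. This function is scalar, so the operator and Hilbert–Schmidt norms agree for its contribution to $\phi'$. The chain rule now gives both bounds on $\phi'$.

For $\|u\|_a\le1$, we have $f_u=-\frac12a(u,\phi)^2$ with $\|\phi\|_a=1$. The Lipschitz constant of $\nabla f_u$ is therefore at most $\operatorname{Lip}(\phi')+\sup\|\phi'\|^2$. Enlarging $C_0$ completes part 1.

*Part 2.* First consider a deterministic method. Let $j_k$ be the largest $j\le N-1$ such that $\sigma^j$ is active at one of the first $k$ query points. By (H1) and (4), the germ of $h_\sigma$ at the $k$-th point is determined by that point and by the word $\sigma^{j_k+1}$.

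Encode a run as follows. Record the nondecreasing sequence $(j_1,\dots,j_n)$. Whenever $k=1$ or $j_k>j_{k-1}$, the word $\sigma^{j_k}$ is active at the $k$-th point. In that case, also record its position among the at most $K$ active words of that length, and the next letter of $\sigma$.

By induction on $k$, this code determines all queries and answers, and hence the output. There are at most $\binom{N+n}n(2K)^n$ codes, and each output is acceptable for at most $B$ words. The method thus fails for at least half of the $2^N$ words. For a randomised method, apply this to each value of the random seed and average over $\sigma$. ∎

### A.3. Proof of Theorem 1

In Section 4.1, take $N=8n$ and
$$\mathbb P=\mathbb S,\qquad K=2,\qquad \kappa_i(s,t)=(3s-2)_+^2\,t,\qquad r_0=3,\qquad r=4,\qquad\lambda=\tfrac12 .$$
Property (H1) follows from (3), and (H2) holds with absolute constants. At most one word of each length is active, and $|\kappa_i|<2$ on the square in (H2). Hence $|\Phi|^2\le8N$, which gives (H3). Lemma 2 yields Assumption 1 with constant $C_2N^{-1/2}$, where $C_2$ is absolute. Moreover,
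$$h_\sigma=\frac34+\frac{H(y)}{16N}\ge\frac58 .$$

Let $\xi\in\mathbb X$ satisfy $\pi_\sigma\le1/2$, and let $i$ be the first index with $\pi_{\sigma^i}\le9/10$. Moving all the mass of level $i$ to $\sigma^i$ gives the feasible direction
$$g=v_{\sigma^i}-\sum_{|\alpha|=i}\pi_\alpha v_\alpha,\qquad \xi+g\in\mathbb X,\qquad|g|\le2 .$$
Along $g$, the derivative of $y_i$ is at least $\frac1{10}-N^{-3}$. The derivative of every other $y_j$ has modulus at most $2N^{-3}$. All partial derivatives of $H$ are bounded by an absolute constant. Since $\pi_{\sigma^{i-1}}>9/10$, (3) gives
$$\partial_iH=(3y_{i-1}-2)_+^2+6(3y_i-2)_+y_{i+1}\ge0.49-O(N^{-2}),$$
where the second term is absent if $i=N$. Consequently $\nabla h_\sigma(\xi)\cdot g\ge\frac1{16N}\cdot\frac1{25}$ for large $N$.

If $|\nabla_w\mathcal K|=|w-h_\sigma(\xi)|\le1/4$, then $w\ge3/8$. Every element of $N_{\mathbb X}(\xi)$ has a nonpositive product with $g$, and $-\nabla_\xi\mathcal K=w\nabla h_\sigma$. Hence
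$$\operatorname{dist}\big(-\nabla_\xi\mathcal K,N_{\mathbb X}(\xi)\big)\ge\frac{w\,\nabla h_\sigma\cdot g}{|g|}\ge\frac1{2200N}.$$

Rescale the parameters by $s=(C_2/L)^{1/2}N^{-1/4}$. Assumption 1 then holds with constant $L$, and the last bound becomes $(L/C_2)^{1/2}N^{-3/4}/2200$. Let $\tau$ be half of this number. For large $n$ we have $\tau\le1/4$.

A pair can now be $\tau$-quasi-stationary for $u_\sigma$ only if $\pi_\sigma>1/2$, which holds for at most one $\sigma$. Finally,
$$\binom{9n}n4^n\le(36e)^n\le2^{7n}\le2^{N-1},$$
so part 2 of Lemma 2 applies with $B=1$. ∎

### A.4. Proof of Theorem 2

By part 3 of Lemma 1, fewer than $\theta^{-2}=n/2$ steps are rejected. Consider an accepted step from $x$ to $\zeta$. Minimality and part 1 of Lemma 1 give
$$f_k(\zeta)\le f(x)-2L\theta|\zeta-x|^2,\qquad -\nabla f_k(\zeta)-4L\theta(\zeta-x)\in N_{\mathbb X}(\zeta).$$
The functions $f$ and $f_{k+1}$ agree to first order at $\zeta$, so part 2 yields
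$$f(\zeta)\le f(x)-L\theta|\zeta-x|^2,\qquad \operatorname{res}(\zeta)\le6L\theta|\zeta-x| .$$
The step therefore lowers the energy by at least $\operatorname{res}(\zeta)^2/(36L\theta)$. Since $-\frac12\le f\le0$ and more than $n/2$ steps are accepted, one of them satisfies
$$\operatorname{res}(\zeta)^2\le\frac{36L\theta}n\le64Ln^{-3/2}.\qquad∎$$

### A.5. Proof of Theorem 3

Implicit constants in this proof depend only on $C$, and $n$ is large in terms of $C$ and $LD^2$.

*Step 1: construction.* Set
$$N=2\lceil3n\log_2n\rceil,\quad \nu=\frac1{128C^2},\quad \vartheta=\frac{\nu^2}{4N},\quad K=\frac2\vartheta,\quad r_0=1+2\nu,\quad r=1+3\nu .$$
Let $\mathbb P$ be the set of $\pi\in\mathbb S$ with $\pi_\alpha=\pi_{\alpha0}+\pi_{\alpha1}$ whenever $|\alpha|<N$. Define
$$\Gamma(t)=\sqrt{\vartheta^2+(t-\vartheta)_+^2}-\vartheta .$$
This function is convex and $C^1$, and it vanishes for $t\le\vartheta$. It satisfies
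$$0\le\Gamma'\le1,\qquad \Gamma(t)\ge t-2\vartheta,\qquad \Gamma''\le1/\vartheta\ \text{ a.e.},\qquad \Gamma''\ge\vartheta^2/8\ \text{ on }(\vartheta,2]. \tag{5}$$

With the weights $W_i=N-i+1$, take
$$\kappa_i(s,t)=\Gamma(t)+W_i\big[\Gamma(s)-\Gamma(t)-\Gamma(s-t)\big].$$
Summation by parts, with $y_0=1$, gives
$$\sum_{i=1}^NW_i\big(\Gamma(y_{i-1})-\Gamma(y_i)\big)=N\Gamma(1)-\sum_{i=1}^N\Gamma(y_i).$$
Hence
$$H(y)=N\Gamma(1)-F(y),\qquad F(y)=\sum_{i=1}^NW_i\,\Gamma(y_{i-1}-y_i). \tag{6}$$
Thus $F$ is a convex chain. Writing it through the $\kappa_i$ keeps $|\Phi|$ close to $\sqrt N$, which will make $\eta$ small.

*Step 2: properties (H1)–(H3).* If $\alpha^-$ is inactive, then $0\le\pi_\alpha\le\pi_{\alpha^-}\le\vartheta/2$. By (3), the three arguments of $\Gamma$ in $\Phi_\alpha$ are then less than $\vartheta$. This proves (H1). By (5), property (H2) holds with $A_1=O(N)$ and $A_2=O(N^2)$.

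For (H3), let $\Phi^0_\alpha=\kappa_{|\alpha|}(\pi_{\alpha^-},\pi_\alpha)$. By the definition of $\mathbb P$,
$$\Phi^0_\alpha=\Gamma(\pi_\alpha)+W_{|\alpha|}\Delta_{\alpha^-},\qquad \Delta_\alpha=\Gamma(\pi_\alpha)-\Gamma(\pi_{\alpha0})-\Gamma(\pi_{\alpha1}).$$
Convexity and $\Gamma(0)=0$ give $\Delta_\alpha\ge0$. By (5), $\Delta_\alpha\le\pi_{\alpha1}-\Gamma(\pi_{\alpha1})\le2\vartheta$. The sum of $\Delta_\alpha$ over $0\le|\alpha|<N$ telescopes and is at most $\Gamma(1)\le1$. Therefore
$$\sum_{\alpha\in T}\big(W_{|\alpha|}\Delta_{\alpha^-}\big)^2\le2N^2\cdot2\vartheta=\nu^2N,\qquad \sum_{\alpha\in T}\Gamma(\pi_\alpha)^2\le\sum_{\alpha\in T}\pi_\alpha=N,$$
and $|\Phi^0|\le(1+\nu)\sqrt N$.

The vectors $\Phi$ and $\Phi^0$ vanish outside the at most $2KN$ words with an active parent. By (3), $|\Phi-\Phi^0|\le2\sqrt{KN}\,A_1N^{-2}=O(1)$. Hence $|\Phi|\le(1+2\nu)\sqrt N$ for large $N$.

*Step 3: scaling.* Lemma 2 gives $L_0=O(\lambda N^{3/2})$. Rescale the parameters by $s=D/(3\sqrt N)$. The diameter becomes at most $D$, and the Lipschitz constant becomes $O(\lambda N^{5/2}/D^2)$. Choose
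$$\lambda=c_1LD^2N^{-5/2},$$
with $c_1=c_1(C)>0$ small enough that this constant is at most $L$. This proves part 1 of the theorem. Note that $\lambda$ is comparable to $\delta_n$.

For the remark after the theorem, recall that $\|\phi\|_a=1$ and that $\phi'$ is now $L$-Lipschitz in the Hilbert–Schmidt norm. Moreover, $\phi'$ has rank at most $2KN$ and operator norm $O(\lambda N/D)$. Its Hilbert–Schmidt norm is thus $O(LDN^{-1/2})$.

*Step 4: convexity.* By (4) and (6), $f=-\frac12(1-q)^2$, where
$$q=1-h_\sigma=\lambda^2\Big(1-\frac{\Gamma(1)}r+\frac{F(y)}{rN}\Big).$$
We have $0\le q\le2\lambda^2$, because $|H|\le\sqrt N|\Phi|\le rN$.

Along a segment in $\mathbb X$, the differences $d_i=y_{i-1}-y_i$ are affine and at most $2$. Let dots denote derivatives along the segment. By (5), $\Gamma'^2\le8\vartheta^{-2}\Gamma''$ on $(-\infty,2]\setminus\{\vartheta\}$. The Cauchy–Schwarz inequality and $\sum W_i\le N^2$ give, almost everywhere,
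$$\dot q^2\le\frac{\lambda^4}{r^2}\sum_iW_i\,\Gamma'(d_i)^2\dot d_i^2\le\frac{8\lambda^2N}{\vartheta^2}\,\ddot q .$$
The last factor is $O(L^2D^4N^{-2})$. For large $n$ it is at most $1/2$, and also $q\le1/2$. Then $\ddot f=(1-q)\ddot q-\dot q^2\ge0$ almost everywhere. As $\dot f$ is Lipschitz, $f$ is convex.

*Step 5: best approximation error.* Consider the point of $\mathbb X$ represented by the indicator of the path $\{\sigma^1,\dots,\sigma^N\}$. There (3) gives $d_i\le2N^{-2}<\vartheta$, so $F=0$ and $q$ is minimal. Since $1-2\vartheta\le\Gamma(1)\le1$, this minimum lies between $\nu\lambda^2$ and $4\nu\lambda^2$. From $\mathcal E^2=1-h_\sigma^2=2q-q^2$ we obtain
$$\sqrt\nu\,\lambda\le\eta\le\sqrt{8\nu}\,\lambda=\frac\lambda{4C}. \tag{7}$$
This completes part 2.

*Step 6: counting.* If $\sigma$ and $\sigma'$ differ in their first $N/2$ letters, then at least $N/2$ of their prefixes differ, so $\|u_\sigma-u_{\sigma'}\|_a\ge\lambda$. A given $v\in U$ thus satisfies $\|v-u_\sigma\|_a<\lambda/2$ for at most $B=2^{N/2}$ words. Since $K=O(N)$,
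$$\log_2\Big[\binom{N+n}n(2K)^n\Big]\le n\log_2\big(2K(N+1)\big)=(2+o(1))\,n\log_2n\le\frac N2-1 .$$
By Lemma 2 and (7), for some $\sigma$ and with probability at least $1/2$,
$$\|v-u_\sigma\|_a\ge\frac\lambda2\ge C\eta+\frac\lambda4 .$$
This proves part 3. ∎

### A.6. Proof of Lemma 3

Suppose, for a contradiction, that $f-f^\star>\epsilon$ at every point assembled up to the end of the stage. Assumption 2 gives
$$\nabla f(y)\cdot(p-y)\le f^\star-f(y)<-\epsilon$$
at each such point. Thus $p\in\mathbb H$ in every round, and the new estimate $z_+$ satisfies
$$|z_+-p|^2\le|z-p|^2-|z_+-z|^2 . \tag{8}$$
We divide the rounds into three types and show that fewer than $M$ are of each type.

*Rounds in which the test succeeds for $j=0$.* Each lowers the best energy by at least $m_{-1}t_0=\epsilon/M$. The gap starts at no more than $2\epsilon$ and stays above $\epsilon$, so there are fewer than $M$ of them.

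*Rounds in which the Galerkin solution moves by more than $\theta=E/\sqrt M$.* By part 3 of Lemma 1, the squares of these movements sum to at most $E^2$. There are fewer than $M$ of them.

*The remaining rounds.* Fix one, and let $\tilde f$ be the surrogate at its end. This function agrees with $f$ to first order at all points assembled so far, and its gradient is $L$-Lipschitz.

The set $Z_{t_j}(y)$ lies within distance $t_j\beta$ of the point assembled just before $y'$ is computed. By parts 2 and 3 of Lemma 1, $\tilde f$ differs on this set by at most $L\theta\beta^2t_j^2$ from the surrogate that defines $y'$. The choice of $M$ gives
$$2L\theta\beta^2t_j=2^{-j}\cdot8LED^2M^{-5/2}\le2^{-j}\epsilon/8=m_j-m_{j-1}.$$
Therefore
$$\min_{Z_{t_j}(y)}\tilde f\ge f(y')-(m_j-m_{j-1})t_j . \tag{9}$$

We claim that after step $j$, for the updated point $y$,
$$\min_{Z_{t_j}(y)}\tilde f\ge f(y)-m_jt_j . \tag{10}$$
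If the test fails at step $j$, then $f(y')>f(y)-m_{j-1}t_j$, and (10) follows from (9). This covers $j=0$.

Suppose that the test succeeds at a step $j\ge1$. Since $Z$ is convex and $y'\in Z_{t_j}(y)$, we have $Z_{t_j}(y')\subset Z_{2t_j}(y)=Z_{t_{j-1}}(y)$. The induction hypothesis gives
$$\min_{Z_{t_j}(y')}\tilde f\ge f(y)-2m_{j-1}t_j\ge f(y')-m_{j-1}t_j\ge f(y')-m_jt_j ,$$
which is (10) for the new point.

Now let $t=t_J$ and $s=1-e^{-t}$, so that $s\le t\le\frac32s$. For $\zeta\in Z$, we use (10), the bound $m_J<\epsilon/2$ and $|\zeta-y|\le2D$ to obtain
$$f(y)-\frac{\epsilon t}2\le\tilde f\big(y+s(\zeta-y)\big)\le f(y)+s\,\nabla f(y)\cdot(\zeta-y)+2LD^2s^2 .$$
It follows that
$$\nabla f(y)\cdot(\zeta-y)\ge-\frac{3\epsilon}4-\frac\epsilon8>-\epsilon .$$
Hence $\mathbb H$ does not meet $Z$, and $|z_+-z|>\beta$. By (8), the round lowers $|z-p|^2$ by more than $D^2/M$. This quantity starts at no more than $D^2$ and never increases, so there are fewer than $M$ such rounds.

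The stage therefore has fewer than $3M$ rounds, which is a contradiction. ∎

### A.7. Proof of Theorem 4

Call the stages that share a value of $E$ a *block*. Write $\mathcal E$ for the smallest error at an assembled point, which never increases.

Suppose that $\mathcal E\le E$ at the start of a block, as is true for $E=1$. By (2), the energy gap is at most $E^2/2$, so Lemma 3 applies to each stage of the block in turn. At the end of the block,
$$\mathcal E^2-\eta^2\le E\delta/2 .$$
If $\mathcal E>E/2$, then $\mathcal E-\eta\le(\mathcal E^2-\eta^2)/\mathcal E<\delta$, and the error bound is proved. Otherwise $\mathcal E\le E/2$, which is the hypothesis for the next block. If this happens in every block, the last one gives $\mathcal E\le E/2\le\delta$.

It remains to count assemblies. There are $O(\Lambda)$ blocks, each with $O(\Lambda)$ stages, and a stage makes $6M(J+1)$ assemblies. Every stage has $\epsilon>E\delta/8>\delta^2/8$, so $J+1=O(\Lambda)$. Within a block, the values $(64LED^2/\epsilon)^{2/5}$ increase geometrically and are at most $(512LD^2/\delta)^{2/5}$. The sum of $M$ over a block is therefore $O((LD^2/\delta)^{2/5}+\Lambda)$. Multiplying by $J+1$ and summing over the blocks gives the stated bound. ∎
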